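# How Often Must the Controller Change? Regret under an Update Budget in Partially Observable Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive linear quadratic Gaussian (LQG) control when the agent may replace its linear controller only $k$ times in $T$ steps. For every compact class of stable systems, with no excitation assumption, we characterize the minimax regret up to polylogarithmic factors. The characterization is exact in $k$ when the update times are fixed in advance, and accurate to one update when they depend on the data. It implies that whenever some agent attains regret $\tilde O(T^\alpha)$, $\alpha\le 1/2$, then $k$ updates attain $\tilde O(T^{\alpha_k})$, where

$$\alpha_k=\frac{\alpha}{1-(1-2\alpha)(1-\alpha)^{k-1}},$$

read as $1/(k+1)$ at $\alpha=0$. This exponent is the best possible for every $\alpha$ and $k$. We also show that, unlike in batched multi-armed bandits, timing the updates from data can lower the exponent.

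## 1 Introduction

An adaptive controller improves by revising its policy as observations accumulate. Regret measures the cost of this learning, but it ignores how often the policy changes. That number matters whenever each new controller has to be validated before deployment.

For partially observable linear systems, Simchowitz et al. [2020] obtain $\tilde O(\sqrt T)$ regret from one model estimate. Lale et al. [2020] obtain polylogarithmic regret under persistence of excitation with AdaptOn, which estimates the model $O(\log T)$ times. Their Corollary 4.1 observes that fewer estimates give a regret somewhere between these two rates. This raises three questions. Where in that interval does the regret lie? Does the answer depend on why fast learning is possible? Should the updates follow a timetable, as they do in AdaptOn?

In this paper, we answer these questions for quadratic costs. We count every change of controller as an update. Counting only explicit estimates would permit no general lower bound, since an unrestricted inner loop could do the estimation itself.

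We propose AdaptFew, an algorithm that works under an update budget, and prove lower bounds for all agents with the same budget. The resulting trade-off is given below. Rates omit polylogarithmic factors, and each row is tight for some class.

| Regret with unlimited updates | Regret with $k$ updates | Updates needed to match the first column |
|---|---|---|
| $\operatorname{polylog}T$ | $T^{1/(k+1)}$ | order $\log T/\log\log T$ |
| $T^\alpha$, $0<\alpha<1/2$ | $T^{\alpha_k}$ | order $\log\log T$ |
| $\sqrt T$ | $\sqrt T$ | one |

The second column follows from the first alone, whatever mechanism produces the first. Timing also matters. On one class of scalar systems, three updates timed from data attain the unrestricted rate $T^{1/3}$. Three scheduled updates attain only $T^{9/23}$, and no constant number of scheduled updates attains $T^{1/3}$.

These results are statistical. AdaptFew searches a finite net of models, and we do not claim that it is computationally efficient.

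## 2 Preliminaries

A *filter* is a matrix power series $\Phi=\sum_{i\ge0}\Phi^{[i]}z^i$ in the delay $z$. Signals vanish before time 1. For systems of order $n$, we write

$$|\Phi|^2=\sum_{i=0}^{3n}\|\Phi^{[i]}\|_F^2,\qquad \|x\|_t^2=\sum_{s\le t}\|x_s\|^2 .$$

A system $\theta=(A,B,C,F,\Sigma)$ is given in innovations form,

$$x_{t+1}=Ax_t+Bu_t+Fe_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0,\tag{1}$$

with $x_t\in\mathbb R^n$ and independent $e_t\sim\mathcal N(0,\Sigma)$. The model of Lale et al. [2020], whose Kalman filter starts in steady state, has this form. The agent sees $y_t$, chooses $u_t$, and pays $\|v_t\|^2$, where $v_t=(y_t,u_t)$. Other positive definite weights on $y_t$ and $u_t$ reduce to this case by a change of coordinates.

**Assumption 2.1.** *The system belongs to a known compact set $\Theta$. Every member satisfies $\rho(A)<1$, $\rho(A-FC)<1$ and $\Sigma\succ0$, where $\rho$ is the spectral radius. Not all members have the same optimal controller.*

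Write (1) as $y=G_\theta u+H_\theta e$. Then $G_\theta$ is the Markov parameters operator and $H_\theta e$ is Nature's $y$. The one-step predictor of $y$ from $v$ is

$$P_\theta=zC\big(I-z(A-FC)\big)^{-1}[F\ \ B].$$

The residual $e^\theta=y-P_\theta v$ can be computed from data, and it equals $e$ when $\theta$ is the true system.

Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$ and all of the agent's internal randomness. Set $\lambda=\log T$ and $\Lambda=\lceil\lambda^4\rceil$. Positive constants $c,c'$ may change between occurrences. They, and the constants in $\lesssim$ and $\asymp$, depend only on $\Theta$. Throughout, $T$ exceeds a threshold depending only on $\Theta$.

## 3 Linear Controller

**Definition 3.1.** A *linear controller* installed at a stopping time $\tau$ consists of a filter $K$ and a sequence $o$, both $\mathcal F_\tau$-measurable. Until it is replaced, it plays

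$$u_t=o_t+\sum_{i=0}^{t-\tau-1}K^{[i]}y_{t-i},\qquad t\ge\tau .$$

The first controller is installed at time 0. Each later installation is an *update*.

This includes linear dynamical controllers of any order, with any initial state and any added exploration signal.

The optimal LQG controller $\pi_\theta$ reconstructs $x_t$ and $e_t$ and plays $u_t=-(I+B^\top XB)^{-1}B^\top X(Ax_t+Fe_t)$. Here $X$ is the stabilizing solution of the control Riccati equation, which is smooth in $\theta$. Let $K_\theta$ be the filter of $\pi_\theta$ from $y$ to $u$. Let $W_\theta=(Y_\theta;U_\theta)$ be the closed-loop filter from $e$ to $(y,u)$, which has order $n$. Optimality means that $U_\theta$ minimizes $\|H_\theta+G_\theta U\|_2^2+\|U\|_2^2$ over square-summable filters. Hence

$$U_\theta=-(I+G_\theta^*G_\theta)^{-1}G_\theta^*H_\theta,\qquad Y_\theta=H_\theta+G_\theta U_\theta,\qquad K_\theta=U_\theta Y_\theta^{-1},\tag{2}$$

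where adjoints are taken on $\ell_2(\mathbb N)$.

We compare two systems in three ways:

$$\begin{aligned}
\Delta_{\rm mod}(\theta,\theta')&=|P_\theta-P_{\theta'}|^2+\|\Sigma-\Sigma'\|_F^2,\\
\Delta_{\rm vis}(\theta,\theta')&=|(P_\theta-P_{\theta'})W_\theta|^2+\|\Sigma-\Sigma'\|_F^2,\\
\Delta_{\rm ctl}(\theta,\theta')&=|K_\theta-K_{\theta'}|^2 .
\end{aligned}$$

The first is the difference that exploration can reveal. The second is the part visible while $\theta$ is controlled optimally. The third is the part that affects control.

**Lemma 3.1.** *For all $\theta,\theta',\theta''\in\Theta$:*

*(a) $\Delta_{\rm ctl}(\theta,\theta')+\Delta_{\rm vis}(\theta,\theta')\lesssim\Delta_{\rm mod}(\theta,\theta')$.*

*(b) $\Delta_{\rm vis}(\theta',\theta'')\lesssim\Delta_{\rm vis}(\theta,\theta')+\Delta_{\rm vis}(\theta,\theta'')+\Delta_{\rm mod}(\theta',\theta'')\Delta_{\rm ctl}(\theta,\theta')$.*

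*(c) There are constants $\epsilon_0>0$ and $\gamma_0<1$ such that the loop of $\theta$ with $\pi_{\theta'}$ has spectral radius at most $\gamma_0$ whenever $\Delta_{\rm mod}(\theta,\theta')\le\epsilon_0$.*

Define the deviation from the optimal input by $d^\theta=u-U_\theta e^\theta$, and put $D_t(\theta)=\|d^\theta\|_t^2$. Holding a wrong controller makes $D_t$ grow linearly.

**Lemma 3.2.** *Suppose a controller with filter $K$ is installed at time $\tau$ on system $\theta$ and never replaced. For $s\ge3n+1$, with probability at least $1-e^{-cs}$ given $\mathcal F_\tau$,*

$$D_{\tau+s}(\theta)\ge c\,s\min\{1,|K-K_\theta|^2\}.$$

Both lemmas are proved in Appendix A.

## 4 Regret Analysis

We compare the agent with $\pi_\theta$ on the same noise:

$$\mathrm{Regret}(T)=\|v\|_T^2-\|W_\theta e\|_T^2 .$$

Let $R_k(T)$ be the infimum of all $R$ for which some agent with at most $k$ updates satisfies $\mathbb P_\theta(\mathrm{Regret}(T)>R)\le1/T$ for every $\theta\in\Theta$. Define $R_k^{\rm fix}(T)$ in the same way for deterministic update times, and $R_\infty(T)$ for arbitrary causal agents. Thus $R_\infty\le R_k\le R_k^{\rm fix}$.

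Fix a regret budget $r$. Our bounds use the following deterministic quantities.

**Definition 4.1.** A pair $(\theta,\theta')$ is *$t$-confusable* if $r\Delta_{\rm mod}(\theta,\theta')\le1$ and $t\Delta_{\rm vis}(\theta,\theta')\le1$. A set is $t$-confusable if all its ordered pairs are. Put

$$\omega_r(t)=\max\{\Delta_{\rm ctl}(\theta,\theta'):(\theta,\theta')\text{ is }t\text{-confusable}\}.$$

The budget is *blocked* if $t\,\omega_r(t)\ge r$ for some $t\le T$. Its *schedule* is

$$\bar t_1=r,\qquad \bar t_{i+1}=\max\{\bar t_i,\ r/\omega_r(\bar t_i)\},\qquad r/0=\infty .$$

**Definition 4.2.** A *tree of depth $0$* is a single system. A *tree of depth $j+1$* consists of a time $t\le T$ and two trees of depth $j$ such that

1. the leaves of each of the two trees form a $t$-confusable set;
2. $\Delta_{\rm ctl}\ge r/t$ between every leaf of the first and every leaf of the second.

For $S\subseteq\Theta$, let $\operatorname{depth}(S)$ be the supremum of the depths of trees with leaves in $S$.

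Informally, no controller serves both branches of a node beyond time $t$, and the data collected by then cannot separate the systems within a branch.

### 4.1 AdaptFew

AdaptFew explores during a warm-up period and then works in blocks of length $\Lambda$. It maintains a confidence set inside a $T^{-2}$-net $\Theta_T\subseteq\Theta$ of size at most $T^c$. Let $\mathcal L_t(\theta')$ be the Gaussian log-likelihood of $e^{\theta'}_1,\dots,e^{\theta'}_t$ under $\theta'$, and set $\beta=1+2\log(T^3\,\#\Theta_T)$.

**Algorithm 1: AdaptFew$(\Theta,T,r,k)$**

1. *Warm-up.* Play independent standard Gaussian inputs before time $\lceil r\rceil\Lambda$.
2. *Adaptive control.* At each time $j\Lambda\le T$ with $j\ge\lceil r\rceil$:
   - Starting from $\Theta_T$, permanently discard every $\theta'$ with $\mathcal L_{j\Lambda}(\theta')<\max_{\Theta_T}\mathcal L_{j\Lambda}-\beta$. Call the remaining set $S_j$.
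   - If the update rule calls for it, select $\theta^\circ\in S_j$ and install $\pi_{\theta^\circ}$ with zero state.

There are two update rules.

**Scheduled rule.** Update when $j\in\{\lceil\bar t_1\rceil,\dots,\lceil\bar t_k\rceil\}$, selecting any $\theta^\circ\in S_j$.

**Data-timed rule.** Update at $j=\lceil r\rceil$, and afterwards whenever $\Delta_{\rm ctl}(\theta^\circ,\theta')\ge4r/j$ for all $\theta'\in S_j$. Among the nonempty subsets of $S_j$ with the same depth as $S_j$, take one that is $t$-confusable for the largest integer $t\le T$. Select $\theta^\circ$ from that subset.

If a selection is impossible, or $k$ updates have been used, the current controller is kept. The data-timed rule bets on the hardest part of the confidence set, so that a lost bet leaves an easier problem.

### 4.2 Dynamics Learning

Under the true system $\theta$, the evidence against $\theta'$ is measured by

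$$I_t(\theta')=\|(P_\theta-P_{\theta'})v\|_t^2+t\|\Sigma-\Sigma'\|_F^2 .$$

In the next lemma, every $\Delta$ is evaluated at $(\theta,\theta')$.

**Lemma 4.1.** *For any agent, with $\mathbb P_\theta$-probability at least $1-T^{-2}$, all innovations and Gaussian warm-up inputs have squared norm $\lesssim\lambda$, and the following hold for all $\theta'\in\Theta$ and $t\le T$.*

*(a) $\tfrac12D_T(\theta)-c\lambda\le\mathrm{Regret}(T)\lesssim D_T(\theta)+\lambda$.*

*(b) $I_t(\theta')\lesssim\lambda t\Delta_{\rm vis}+D_{t-1}(\theta)\Delta_{\rm mod}$.*

*(c) If $t\ge\Lambda$, then $t\Delta_{\rm vis}\lesssim I_t(\theta')+D_{t-1}(\theta)\Delta_{\rm mod}$ and $t\Delta_{\rm ctl}\lesssim D_t(\theta)+D_t(\theta')$.*

*(d) If $t\ge\Lambda$ and all inputs before $t$ are warm-up inputs, then $t\Delta_{\rm mod}\lesssim I_t(\theta')$.*

Let $\theta_i$ be the model whose controller AdaptFew uses during $[i\Lambda,(i+1)\Lambda)$. The confidence sets keep shrinking as long as these controllers have been accurate.

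**Lemma 4.2.** *Let $r\ge1$ and $1\le k\le\lambda/2$. With probability at least $1-1/T$, the following holds for every block $j$. If*

$$\sum_{r\le i<j}\Delta_{\rm ctl}(\theta,\theta_i)\le10r\lambda,\tag{3}$$

*then $S_j$ is nonempty and every $\theta'\in S_j$ satisfies*

$$r\Delta_{\rm mod}(\theta,\theta')+j\Delta_{\rm vis}(\theta,\theta')\lesssim1/\lambda.\tag{4}$$

*On the same event, if the sum over all blocks is at most $10r\lambda$, then $\mathrm{Regret}(T)\le r\lambda^7$.*

Appendix B contains the proofs.

### 4.3 Regret Bound

In the next two theorems, $r\ge\lambda^{10}$ and $1\le k\le\lambda/2$.

**Theorem 4.1 (Scheduled updates).** *If $\bar t_{k+1}\ge T$, then $R_k^{\rm fix}(T)\le r\lambda^7$. Otherwise $R_k^{\rm fix}(T)\ge r/\lambda^7$.*

**Theorem 4.2 (Data-timed updates).**

*(a) If $r$ is blocked, then $R_\infty(T)\ge r/\lambda^7$.*

*(b) If $\operatorname{depth}(\Theta)\ge k+1$, then $R_k(T)\ge r/\lambda^7$.*

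*(c) If $r$ is not blocked and $\operatorname{depth}(\Theta)\le k-1$, then $R_k(T)\le r\lambda^7$.*

AdaptFew attains both upper bounds. By Theorem 4.2(a), the existence of any low-regret agent bounds $\omega_r$. Theorem 4.1 then turns that bound into a short schedule.

**Theorem 4.3 (Price of $k$ updates).** *Suppose $R_\infty(T)\le T^\alpha\log^aT$ for all large $T$, where $0\le\alpha\le1/2$ and $a\ge0$. Then, for all large $T$ and $1\le k\le\lambda/2$,*

$$R_k^{\rm fix}(T)\le T^{\alpha_k}\lambda^{a+18}.$$

Every class satisfies the hypothesis with $\alpha=1/2$, because Lemma 3.1(a) gives $\bar t_2\gtrsim r^2$. The next theorem shows that the exponents are sharp and that timing can matter.

**Theorem 4.4 (Sharpness).**

*(a) Suppose $\Theta$ contains a $C^1$ arc on which $K_\theta$ is not constant. Then $R_k(T)\gtrsim T^{1/(k+1)}/\lambda^7$ whenever $2\le k+1\le\lambda/(11\log\lambda)$.*

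*Now let $0<\alpha<1/2$, $\mu=1/(1-\alpha)$, and $1\le k\le\log\lambda/(2\log\mu)$. There are two classes of scalar systems, each with $R_\infty(T)=T^\alpha$ up to polylogarithmic factors, such that:*

*(b) On the first, $R_k(T)\gtrsim T^{\alpha_k}/\lambda^7$.*

*(c) On the second, $R_k^{\rm fix}(T)\gtrsim T^{\alpha_k}/\lambda^7$, whereas $R_{\lceil1/\alpha\rceil}(T)\lesssim T^\alpha\lambda^7$.*

At the largest $k$ allowed in (b) and (c), $T^{\alpha_k-\alpha}\ge e^{c\sqrt\lambda}$, which exceeds every power of $\lambda$. So the first class needs order $\log\log T$ updates to reach $\tilde O(T^\alpha)$. Theorem 4.3 shows that this order suffices. Combining Theorem 4.3 with part (a) settles the polylogarithmic case.

**Corollary 4.1.** *Suppose $\Theta$ admits polylogarithmic regret and contains an arc as in Theorem 4.4(a). For every fixed $k\ge1$, both $R_k(T)$ and $R_k^{\rm fix}(T)$ equal $T^{1/(k+1)}$ up to polylogarithmic factors. Order $\log T/\log\log T$ updates are necessary and sufficient for polylogarithmic regret.*

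Persistence of excitation of the optimal controllers corresponds here to $\Delta_{\rm vis}\gtrsim\Delta_{\rm mod}$. It gives $\omega_r(t)\lesssim1/t$, hence $\bar t_{i+1}\gtrsim r\bar t_i$ and polylogarithmic regret. For this setting, Corollary 4.1 therefore locates the regret within the interval given by Lale et al. [2020]. The theorems are proved in Appendix C.

## 5 Related Works

Adaptive control algorithms commonly recompute their model $O(\log T)$ times [Abbasi-Yadkori and Szepesvári, 2011, Lale et al., 2020]. That one estimate suffices for $\sqrt T$ regret rests on the quadratic sensitivity of cost to model error [Mania et al., 2019, Simchowitz et al., 2020]. That endpoint of our trade-off is not new.

Model changes that are invisible under the optimal controller go back to Polderman [1986], and Simchowitz and Foster [2020] use them for lower bounds. Ziemann and Sandberg [2022] bound an agent's information by that of the optimal controller plus its regret. Lemma 4.1(b) is a pathwise form of their idea. Liu [2026a] separates logarithmic from square-root regret in structured LQR. Liu [2026b] studies minimax LQG regret on fixed parameter sets, also through prediction and control residuals. These works concern unrestricted policies, and we use Theorem 4.2(a) only as a tool in their spirit. Our contribution is the dependence on the number and timing of updates.

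Limited adaptivity has been studied in other models. Chen et al. [2020] obtain the exponent $1/(k+1)$ for pricing with well-separated demand. In stochastic bandits, order $\log\log T$ batches suffice [Cesa-Bianchi et al., 2013, Perchet et al., 2016], and data-dependent batch times do not improve the minimax exponent [Gao et al., 2019]. Theorem 4.4(c) shows that the last statement fails in LQG control.

Our trees and data-timed rule adapt the mistake trees and standard optimal algorithm of Littlestone [1988]. The function $\omega_r$ is a modulus of continuity in the sense of Donoho and Liu [1991]. The likelihood argument in Lemma 4.2 is standard [Zhang, 2006].

## 6 Conclusion

We characterized LQG regret under an update budget for compact classes of stable systems. The unrestricted rate alone determines the worst-case price of $k$ updates, and data-dependent timing can reduce that price by a power of $T$.

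We leave open the one-update gap in Theorem 4.2, efficient implementations, and time-varying losses. We also do not know whether a bounded number of data-timed updates attains the unrestricted rate on every semialgebraic class with $\alpha>0$.

# Appendix

Enlarge $\gamma_0<1$ so that it also bounds the spectral radii of $A$ and $A-FC$ on $\Theta$. Call a filter *tame* if it has a realization of order at most $3n$ with spectral radius at most $\gamma_0$. By Lemma D.1, a tame filter $\Phi$ has gain $\lesssim|\Phi|$, both in $\|\cdot\|_t$ and in the supremum norm.

We also use $|\Phi\Psi|\lesssim|\Phi||\Psi|$. If $\Psi^{[0]}=I$ and $|\Psi|\lesssim1$, then $|\Psi^{-1}|\lesssim1$. Multiplication by such a $\Psi$ therefore preserves $|\cdot|$ up to constants.

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

(a) The bound on $\Delta_{\rm vis}$ follows from $|W_\theta|\lesssim1$. Write $P=[P_y\ P_u]$, and mark the filters of $\theta'$ by primes. Then

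$$H^{-1}=I-P_y,\qquad G=HP_u,\qquad H-H'=H(P_y-P_y')H' .$$

By Lemma D.1, the coefficient sequences of $H-H'$ and $G-G'$ have $\ell_1$ norm $\lesssim|P-P'|$. The inverse in the first formula of (2) has norm at most one, so the resolvent identity gives $|U-U'|\lesssim|P-P'|$. The same bound follows for $Y$, and then for $K=UY^{-1}$, since $Y^{[0]}=I$.

(b) Since $W_\theta=(I;K_\theta)Y_\theta$,

$$W_{\theta'}=W_\theta Y_\theta^{-1}Y_{\theta'}+(0;K_{\theta'}-K_\theta)Y_{\theta'} .$$

Multiply on the left by $P_{\theta'}-P_{\theta''}$. Then apply the triangle inequality through $\theta$ to the first term and to the covariances.

(c) If $\Delta_{\rm mod}(\theta,\theta')=0$, then $P=P'$ and hence $G=G'$. Let $A_c$ be the state matrix of $\pi_{\theta'}$. The reversed characteristic polynomial of its loop with $\theta$ is

$$\det(I-zA)\det(I-zA_c)\det(I-K'G).$$

This differs from that of the stable loop $(\theta',\pi_{\theta'})$ by the factor $\det(I-zA)/\det(I-zA')$, so the loop is stable. Continuity and compactness give $\epsilon_0$ and $\gamma_0$. ∎

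### A.2 Proof of Lemma 3.2

After time $\tau$, the input responds to new innovations through $U=(I-KG_\theta)^{-1}KH_\theta$. The inverse map $K=U(H_\theta+G_\theta U)^{-1}$ is polynomial in the first $3n+1$ coefficients, so it is Lipschitz on $\{|U-U_\theta|\le1\}$. Hence

$$|U-U_\theta|^2\gtrsim\min\{1,|K-K_\theta|^2\}.$$

Divide the $s$ steps into windows of length $3n+1$. Given the history before a window, the last value of $d^\theta$ in it is Gaussian, with covariance of trace $\gtrsim|U-U_\theta|^2$. Whatever its mean, its squared norm is at least $c|U-U_\theta|^2$ with probability at least $1/2$. By Azuma's inequality, this happens in at least a quarter of the windows with probability at least $1-e^{-cs}$. ∎

## B Proofs for Dynamics Learning

### B.1 Proof of Lemma 4.1

Work on the events of Lemma D.2 for the innovations, and for the innovations paired with the warm-up inputs. Put $d=d^\theta$ and $\Gamma=(G_\theta;I)$. Then

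$$v=W_\theta e+\Gamma d.\tag{5}$$

(a) Write $(y^\star,u^\star)=W_\theta e$, setting $e_s=0$ for $s>T$. By (5),

$$\mathrm{Regret}(T)=\|\Gamma d\|_T^2+2\sum_{t\le T}\Big\langle u_t^\star+\sum_{l=1}^{T-t}G_\theta^{[l]\top}y^\star_{t+l},\,d_t\Big\rangle,$$

and $D_T\le\|\Gamma d\|_T^2\lesssim D_T$. Equation (2) says $U_\theta+G_\theta^*Y_\theta=0$. Therefore

$$u_t^\star+\sum_{l\ge1}G_\theta^{[l]\top}y_{t+l}^\star=\sum_{j\ge1}E_je_{t+j},\qquad E_j=\sum_{l\ge j}G_\theta^{[l]\top}Y_\theta^{[l-j]},$$

and the $E_j$ decay geometrically. The terms with $l>T-t$ change the sum over $t$ by $O(\sqrt{\lambda D_T})$.

What remains is $\sum_{s\le T}\langle e_s,f_s\rangle$, where $f_s=\sum_{j\ge1}E_j^\top d_{s-j}$ is predictable and $\|f\|_T^2\lesssim D_T$. The Gaussian exponential martingale bounds its absolute value by $D_T/8+c\lambda$, except with probability $2T^{-3}$. This proves (a).

(b), (c) Multiply (5) by $Q=P_\theta-P_{\theta'}$. The filters $QW_\theta$ and $Q\Gamma$ are tame and strictly causal. Thus

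$$\|Q\Gamma d\|_t^2\lesssim|Q|^2D_{t-1},\qquad \|QW_\theta e\|_t^2\lesssim\lambda t|QW_\theta|^2 .$$

For $t\ge\Lambda$, Lemma D.2 also gives $\|QW_\theta e\|_t^2\gtrsim t|QW_\theta|^2$. This proves (b) and the first half of (c).

The signal $d^{\theta'}$ is obtained from $v$ by a tame filter of order $2n$. So (5) gives $d^{\theta'}=\Phi e+\Psi d$, with $\Phi,\Psi$ tame and $|\Psi|\lesssim1$. Put $M=U_{\theta'}H_{\theta'}^{-1}$. Then $d^{\theta'}=(I+MG_{\theta'})(u-K_{\theta'}y)$, and so

$$\Phi=(I+MG_{\theta'})(K_\theta-K_{\theta'})Y_\theta .$$

Both outer factors have constant term $I$. Hence $|\Phi|^2\asymp\Delta_{\rm ctl}$, and Lemma D.2 gives the second half of (c).

(d) During warm-up, $v$ is obtained from the independent Gaussian sequence $(e,u)$ by the filter $\begin{bmatrix}H_\theta&G_\theta\\0&I\end{bmatrix}$. This filter has order $n$ and constant term $I$. Apply Lemma D.2 to its product with $Q$. ∎

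### B.2 Proof of Lemma 4.2

Let $Z_t(\theta')=\mathcal L_t(\theta')-\mathcal L_t(\theta)$. Let $B_s=-\log\int\sqrt{p_sp_s'}$, where $p_s$ and $p'_s$ are the conditional densities of $y_s$ under $\theta$ and $\theta'$. With mean difference $\xi_s$ and $\bar\Sigma=(\Sigma+\Sigma')/2$,

$$B_s=\tfrac18\xi_s^\top\bar\Sigma^{-1}\xi_s+\tfrac12\log\frac{\det\bar\Sigma}{\sqrt{\det\Sigma\det\Sigma'}}\gtrsim\|\xi_s\|^2+\|\Sigma-\Sigma'\|_F^2 .$$

The process $\exp(Z_t/2+\sum_{s\le t}B_s)$ is a nonnegative martingale. Ville's inequality and a union bound give, except with probability $T^{-3}$,

$$Z_t(\theta')\le\beta-1-cI_t(\theta')\qquad\text{for all }t\le T,\ \theta'\in\Theta_T .$$

Work on this event and that of Lemma 4.1. As long as all signals are $O(\sqrt\lambda)$, a net point nearest to $\theta$ has $Z_t\ge-1$, so it is never discarded. Hence $S_j$ is nonempty, and its members have $Z_{j\Lambda}\ge-1-\beta$. It follows that

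$$I_{j\Lambda}(\theta')\lesssim\lambda\qquad\text{for all }\theta'\in S_j.\tag{6}$$

Signals are $O(\sqrt\lambda)$ during warm-up. By (6) and Lemma 4.1(d), every member of the first confidence set, and thus of every later one, has

$$\Delta_{\rm mod}(\theta,\theta')\lesssim\lambda/(r\Lambda).$$

By Lemma 3.1(c), all installed controllers give uniformly exponentially stable loops. Updates are at least $\Lambda$ steps apart, so signals remain $O(\sqrt\lambda)$ throughout.

After $\pi_{\theta^\circ}$ is installed, $d^\theta$ is the sum of two terms. One is a geometrically decaying transient of size $O(\sqrt\lambda)$. The other is the response to new innovations of a tame filter $\Phi$ with $|\Phi|^2\lesssim\Delta_{\rm ctl}(\theta,\theta^\circ)$. Under (3), therefore,

$$D_{j\Lambda-1}(\theta)\lesssim r\Lambda\lambda+k\lambda+\Lambda\lambda\sum_{r\le i<j}\Delta_{\rm ctl}(\theta,\theta_i)\lesssim r\Lambda\lambda^2 .$$

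Lemma 4.1(c) now gives $j\Lambda\Delta_{\rm vis}(\theta,\theta')\lesssim\lambda^3$, which proves (4). The same calculation at the horizon gives $D_T\lesssim r\lambda^6$, including when the warm-up fills the horizon. Lemma 4.1(a) completes the proof. ∎

## C Proofs for Regret Bound

### C.1 Upper Bounds in Theorems 4.1 and 4.2

Work on the event of Lemma 4.2. We verify (3) by induction over blocks. Whenever it holds, (4) makes $(\theta,\theta')$ $j$-confusable for every $\theta'\in S_j$.

**Scheduled rule.** A block with $\bar t_i\le j<\bar t_{i+1}$ has $\Delta_{\rm ctl}(\theta,\theta_j)\le\omega_r(\bar t_i)$. If there are such blocks, there are at most $\bar t_{i+1}=r/\omega_r(\bar t_i)$ of them, so together they contribute at most $r$. Since $\bar t_{k+1}\ge T$, the total is at most $kr$.

**Data-timed rule.** Since $r$ is not blocked, $\Delta_{\rm ctl}(\theta,\theta')<r/j$ for $\theta'\in S_j$. By (4) and Lemma 3.1(b), the set $S_j$ is then itself $j$-confusable.

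If the rule updates at $j$, then $\Delta_{\rm ctl}(\theta,\theta_j)<r/j$. If it does not call for an update, the triangle inequality for $\sqrt{\Delta_{\rm ctl}}$ gives $\Delta_{\rm ctl}(\theta,\theta_j)\le9r/j$. These bounds sum to at most $10r\lambda$.

It remains to show that the rule never asks for more than $k$ updates. Suppose it selects $\theta^\circ$ from the subset $S^\circ\subseteq S_i$ and next calls for an update at $j$. We claim that $\operatorname{depth}(S_j)<\operatorname{depth}(S_i)$.

Otherwise $S_j$ was a candidate subset at block $i$. By maximality, $S^\circ$ is also $j$-confusable, so each of its points is within $\sqrt{r/j}$ of $\theta^\circ$ in the distance $\sqrt{\Delta_{\rm ctl}}$. Each point of $S_j$ is at least $2\sqrt{r/j}$ from $\theta^\circ$. Deepest trees in $S^\circ$ and $S_j$ can therefore be joined at time $j$. This gives a tree in $S_i$ of depth $\operatorname{depth}(S_i)+1$, a contradiction.

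The depth starts at no more than $k-1$ and stays nonnegative, so there are at most $k$ updates. ∎

### C.2 Lower Bounds in Theorems 4.1 and 4.2

Suppose an agent satisfies $\mathbb P_\theta(\mathrm{Regret}(T)>r/\lambda^7)\le1/T$ for all $\theta$. Let $\mathcal E_\theta$ be the event that the conclusions of Lemma 4.1 hold and $D_T(\theta)\le3r/\lambda^7$. Then $\mathbb P_\theta(\mathcal E_\theta)\ge1-2/T$.

If $(\theta,\theta')$ is $t$-confusable and $\sigma\le\min\{T,2t/\lambda^5\}$, then Lemma 4.1(b) gives $I_\sigma(\theta')\lesssim\lambda^{-4}$ on $\mathcal E_\theta$. By Lemma D.3,

$$\mathbb P_{\theta'}(E)\ge\tfrac23\mathbb P_\theta(E)-2/T\qquad\text{for all }E\in\mathcal F_\sigma.\tag{7}$$

For $\sigma=0$, this holds for every pair. Note also that $\Delta_{\rm ctl}\ge r/t$ forces $t\gtrsim r\ge\lambda^{10}$.

**Proof of Theorem 4.2(a).** Take a $t$-confusable pair with $t\Delta_{\rm ctl}\ge r$ and $t\le T$. Put $\sigma=\lceil t/\lambda^5\rceil\ge\Lambda$. On $\mathcal E_\theta$, Lemma 4.1(c) gives $D_\sigma(\theta)+D_\sigma(\theta')\gtrsim r/\lambda^5$, and hence $D_\sigma(\theta')>3r/\lambda^7$. By (7), the last event has $\mathbb P_{\theta'}$-probability above $1/2$. It is disjoint from $\mathcal E_{\theta'}$, a contradiction. ∎

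Let $\tau_j$ be the time of the $j$th update, with $\tau_0=0$ and $\tau_j=\infty$ if there is none.

**Lemma C.1 (Forcing an update).** *Let $S,S'\subseteq\Theta$ be finite and nonempty, with $\Delta_{\rm ctl}\ge r/t$ between them. Put $s=\lceil t/\lambda^6\rceil$ and let $\sigma+s\le T$. Suppose that $\mathbb P_\theta(\tau_j\le\sigma)\ge p$ and that (7) holds for every $\theta'\in S\cup S'$. Then, for one of the two sets, every member $\theta'$ satisfies*

$$\mathbb P_{\theta'}(\tau_{j+1}\le\sigma+s)\ge p/3-5/T .$$

*Proof.* The filter $K$ installed at $\tau_j$ satisfies $|K-K_{\theta'}|^2\ge r/(4t)$ throughout $S$ or throughout $S'$. So, for one of these sets, the event $E$ that this happens and $\tau_j\le\sigma$ has $\mathbb P_\theta(E)\ge p/2$. For each member $\theta'$ of that set, (7) gives $\mathbb P_{\theta'}(E)\ge p/3-2/T$.

Apply Lemma 3.2 to the run in which this controller is never replaced. Except with probability $e^{-cs}\le1/T$, keeping it for $s$ steps on $E$ gives $D_T(\theta')\gtrsim r/\lambda^6$. This is impossible on $\mathcal E_{\theta'}$. ∎

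**Proof of Theorem 4.2(b).** Descend a tree of depth $k+1$. At each node, apply Lemma C.1 to its two branches, with $\theta$ any leaf below the node, and enter the branch that the lemma provides.

After passing nodes with times $t_1,\dots,t_j$, we have

$$\sigma=\sum_{i\le j}\lceil t_i/\lambda^6\rceil\le2\max_{i\le j}t_i/\lambda^5 .$$

The remaining leaves are $(\max_{i\le j}t_i)$-confusable, so (7) is available at the next node. By induction, each remaining leaf gives the event $\{\tau_j\le\sigma\}$ probability at least $3^{-j}-8/T$. This is positive for $j=k+1\le\lambda/2+1$. So the agent exceeds $k$ updates with positive probability. ∎

**Proof of the lower bound in Theorem 4.1.** Suppose $\bar t_{k+1}<T$. Apply Lemma C.1 $k+1$ times to pairs of singletons. First use a pair attaining $L_0=\max\Delta_{\rm ctl}>0$, with $t=r/L_0$ and $\sigma=0$. Then, for $i=1,\dots,k$, use a pair attaining $\omega_r(\bar t_i)$, with $t=r/\omega_r(\bar t_i)\le\bar t_{i+1}$.

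Before the $i$th of these later steps, $\sigma\le2(1/L_0+k)\bar t_i/\lambda^6\le2\bar t_i/\lambda^5$, so (7) applies. Update times are deterministic, so each conclusion holds surely and we may always take $p=1$. The last step forces a $(k+1)$st update. ∎

### C.3 Proof of Theorem 4.3

Define

$$q_1=1,\qquad q_{i+1}=1+\max\{1,(1-\alpha)q_i\}.\tag{8}$$

Then $q_2=2$, and $q_{i+1}-q_i=(1-2\alpha)(1-\alpha)^{i-2}$ for $i\ge2$. Summing gives $q_{k+1}=1/\alpha_k$.

Let $T_1$ be a horizon from which the hypothesis and Theorem 4.2 both hold, and put $\varphi=\lambda^{a+11}$. For $1\le t\le T$, consider the horizon $T'=\max\{\lceil t\rceil,T_1\}$ and the budget $r'=\varphi t^\alpha$. For large $T$, we have $r'\ge\log^{10}T'$ and $r'/\log^7T'>R_\infty(T')$. By Theorem 4.2(a), $r'$ is not blocked at horizon $T'$. Hence $\omega_{r'}(t)<\varphi t^{\alpha-1}$.

Take $r=\varphi T^{\alpha_k}$. Since $\alpha_k\ge\alpha$, we have $r\ge r'$ and so $\omega_r\le\omega_{r'}$. Together with Lemma 3.1(a), this gives

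$$\omega_r(t)\le\min\{c/r,\ \varphi t^{\alpha-1}\},\qquad1\le t\le T .$$

Thus $\bar t_2\ge T^{2\alpha_k}$, and $\bar t_{i+1}\ge T^{\alpha_k}\bar t_i^{\,1-\alpha}$ until the schedule reaches $T$. By (8), $\bar t_i\ge\min\{T,T^{\alpha_kq_i}\}$. So $\bar t_{k+1}\ge T$, and Theorem 4.1 applies. ∎

### C.4 Proof of Theorem 4.4

**Part (a).** Restrict to a subarc, parametrized by $s\in[0,s_0]$, on which one of the controller coefficients entering $\Delta_{\rm ctl}$ has nonzero derivative. There $\Delta_{\rm ctl}\asymp|s-s'|^2$ and $\Delta_{\rm vis}+\Delta_{\rm mod}\lesssim|s-s'|^2$.

For a small constant $\eta$, put $\delta_i^2=\eta(\eta/r)^{i-1}$. Take the leaves $\sum_{i=1}^{k+1}\epsilon_i\delta_i$ with $\epsilon_i\in\{0,1\}$, branching on $\epsilon_i$ at level $i$.

Across a node of level $i$, $\Delta_{\rm ctl}\ge c_1\delta_i^2$ for a constant $c_1\le1$. Give that node the time $t_i=r/(c_1\delta_i^2)$. Within either branch, $\Delta_{\rm vis}+\Delta_{\rm mod}\lesssim\eta\delta_i^2/r$, so the branch is $t_i$-confusable for small $\eta$. Finally, $t_{k+1}=(r/\eta)^{k+1}/c_1\le T$ for $r=c_1\eta T^{1/(k+1)}$. Apply Theorem 4.2(b).

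**A scalar family.** For $(a,b)$ near $(1/2,1)$, take

$$A=a,\quad B=b,\quad C=1,\quad F=a/2,\quad\Sigma=1 .$$

This is the model of Lale et al. [2020] with $\sigma_z^2=1/2$ and $\sigma_w^2=1/2-a^2/4$.

The optimal input is $u_t=-\kappa(x_t+e_t/2)$, where $\kappa=\kappa(a,b)>0$. With $g=a-b\kappa>0$, we have $K_\theta=-(\kappa/2)/(1-gz/2)$. The Riccati equation gives $\kappa=bXg$ and $X=(1+\kappa^2)/(1-g^2)$. Thus the first two coefficients of $K_\theta$ determine $(\kappa,g)$, and then $(a,b)$, smoothly. Also $P_\theta^{[1]}=(a/2,b)$. Hence

$$\Delta_{\rm ctl}\asymp\Delta_{\rm mod}\asymp\|\theta-\theta'\|^2 .$$

Under $\pi_\theta$, the difference $\xi$ between the two predictions satisfies

$$\xi_{t+1}=\tfrac{a'}2\xi_t+\big[(a'-a)-\kappa(b'-b)\big](x_t+e_t/2).$$

So $\Delta_{\rm vis}$ is comparable to the square of the bracket.

Choose smooth local coordinates $(s,h)$, centered at $(1/2,1)$, in which the vector field $\kappa\partial_a+\partial_b$ is $\partial_s$. The form $da-\kappa\,db$ is then a nonvanishing multiple of $dh$. The bracket equals that multiple of $h'-h$, up to $O(\|\theta-\theta'\|^2)$.

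Let $i_0$ be large, and recall that $1<\mu<2$. Define

$$\Theta_1=\Big\{\sum_{i\ge i_0}\epsilon_i(4^{-i},4^{-\mu i}):\epsilon_i\in\{0,1\}\Big\},\qquad\Theta_2=\{(s,s^\mu):0\le s\le4^{-i_0}\}.$$

On both classes, $|s-s'|^\mu\lesssim|h-h'|\lesssim|s-s'|$, so the quadratic remainder is negligible. Therefore $\Delta_{\rm ctl}\asymp\Delta_{\rm mod}\asymp|s-s'|^2$, and

$$\Delta_{\rm vis}\asymp|s-s'|^{2\mu}\ \text{ on }\Theta_1,\qquad\Delta_{\rm vis}\asymp\max(s,s')^{2\mu-2}|s-s'|^2\ \text{ on }\Theta_2.\tag{9}$$

Both classes contain $(0,0)$ and all points $(4^{-i},4^{-\mu i})$ with $i\ge i_0$. So on both,

$$\omega_r(t)\asymp\min\{1/r,\ t^{\alpha-1}\},\qquad r,t\ge1.\tag{10}$$

For small $c$, the budget $cT^\alpha$ is blocked at $t=T$. For large $c'$, the budget $c'T^\alpha$ is not blocked, and its schedule grows by a factor of at least $100$ per step until it reaches $T$. Theorems 4.1 and 4.2(a) give the stated value of $R_\infty$.

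The same family covers the endpoint $\alpha=1/2$. On the curve $h=0$, we have $\Delta_{\rm vis}\lesssim|s-s'|^4$. A pair at distance $cT^{-1/4}$ then blocks a budget of order $\sqrt T$.

**Part (b).** On $\Theta_1$, take $r=cT^{\alpha_k}$. For $i\le k+1$, let $\delta_i$ be the largest power of $1/4$ with $\delta_i^2\le\eta r^{1-q_i}$, where $\eta$ is a small constant. The restriction on $k$ gives $r^{q_{i+1}-q_i}\ge e^{c'\sqrt\lambda}$, so the $\delta_i$ strictly decrease.

Take the leaves $\sum_i\epsilon_i(\delta_i,\delta_i^\mu)$, with node times $t_i=r/(c_1\delta_i^2)\asymp r^{q_i}/\eta$ as in part (a). Within a branch of a level $i$ node, (8) and (9) give

$$r\Delta_{\rm mod}\lesssim\eta r^{2-q_{i+1}}\le\eta,\qquad t_i\Delta_{\rm vis}\lesssim\eta^{\mu-1}r^{q_i-\mu(q_{i+1}-1)}\le\eta^{\mu-1}.$$

Choose $\eta$ so that both left sides are at most one. Then choose $c$ so that $t_{k+1}\asymp r^{1/\alpha_k}/\eta$ is at most $T$. This is a tree of depth $k+1$, and Theorem 4.2(b) applies.

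**Part (c).** On $\Theta_2$, equations (8) and (10) give $\bar t_i\le(c'r)^{q_i}$ by induction. So $\bar t_{k+1}<T$ for $r=cT^{\alpha_k}$ with $c$ small. Theorem 4.1 gives the lower bound.

For the upper bound, take $r=c'T^\alpha$ with $c'$ large, so that $r$ is not blocked. Put $k=\lceil1/\alpha\rceil$, and suppose there is a tree of depth $k$ with root time $t_1$.

Its two branches are at least $c\sqrt{r/t_1}$ apart in the coordinate $s\ge0$. One of them therefore lies in $\{s\ge c\sqrt{r/t_1}\}$. On that branch, (9) gives

$$\Delta_{\rm vis}\gtrsim(r/t_1)^{\mu-1}\Delta_{\rm ctl}.$$

Follow any path into this branch, with node times $t_2,\dots,t_k$. The leaves below node $i+1$ are $t_i$-confusable and include a pair with $\Delta_{\rm ctl}\ge r/t_{i+1}$. Since $\alpha\mu=\mu-1$ and $c'$ is large,

$$t_{i+1}\ge c\,r^\mu t_1^{1-\mu}\,t_i\ge2(T/t_1)^{\mu-1}t_i .$$

Because $(k-1)(\mu-1)\ge1$, this gives $t_k\ge2T$, a contradiction. Hence $\operatorname{depth}(\Theta_2)\le k-1$, and Theorem 4.2(c) completes the proof. ∎

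## D Technical Lemmas and Theorems

**Theorem D.1** (Hanson–Wright inequality [Rudelson and Vershynin, 2013]). *For a standard Gaussian vector $g$, a matrix $M$ and $x>0$,*

$$\mathbb P\big(|g^\top Mg-\operatorname{tr}M|>x\big)\le2\exp\big(-c\min\{x^2/\|M\|_F^2,\ x/\|M\|\}\big).$$

**Lemma D.1.** *Fix any $\gamma_0<1$ and put $\gamma=(1+\gamma_0)/2$. If $\Phi$ has a realization of order at most $3n$ with spectral radius at most $\gamma_0$, then $\|\Phi^{[i]}\|\lesssim\gamma^i|\Phi|$ for all $i$.*

*Proof.* Let $A_\Phi$ be the state matrix. Then $\det(I-zA_\Phi)\Phi(z)$ is a polynomial of degree at most $3n$, with coefficients of norm $\lesssim|\Phi|$. On $|z|\le1/\gamma$, the determinant has modulus at least $(1-\gamma_0/\gamma)^{3n}$. Apply Cauchy's estimate. ∎

**Lemma D.2.** *Let $\zeta_t$ be independent, identically distributed centered Gaussian vectors with covariance $\asymp I$. Except with probability $T^{-3}$, we have $\max_{t\le T}\|\zeta_t\|^2\lesssim\lambda$ and $\|\Phi\zeta\|_t^2\gtrsim t|\Phi|^2$ for all tame $\Phi$ and all $\Lambda\le t\le T$.*

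*Proof.* The first claim is a Gaussian tail bound. Choose $N\asymp\lambda$ with $\gamma^N\le1/T$. Form the Gram matrix of the vectors $(\zeta_s,\dots,\zeta_{s-N})$, $s\le t$. Its mean is at least $c(t-N)I$.

By Theorem D.1 and a union bound, all entries deviate from their means by $O(\sqrt{t\lambda})$. The deviation in operator norm is thus $O(\lambda^{3/2}\sqrt t)=o(t)$. This proves the claim for $\Phi$ truncated at lag $N$. By Lemma D.1, the discarded terms change each output by only $O(|\Phi|\sqrt\lambda/T)$. ∎

**Lemma D.3.** *For any agent, $\sigma\le T$ and $E\in\mathcal F_\sigma$,*

$$\mathbb P_{\theta'}(E)\ge\tfrac23\Big(\mathbb P_\theta\big(E\cap\{I_\sigma(\theta')\le\lambda^{-3}\}\big)-T^{-3}\Big).$$

*Proof.* We may assume $\sigma\ge1$ and $\|\Sigma-\Sigma'\|_F^2\le\lambda^{-3}$, since otherwise the claim is trivial. Put $\nu=10\lambda$ and $\Sigma_\nu=(1+\nu)\Sigma'-\nu\Sigma$, so that $\Sigma_\nu\asymp I$. In the notation of Appendix B.2, Gaussian integration gives

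$$\log\int p_s^{1+\nu}(p_s')^{-\nu}=\frac{\nu(1+\nu)}2\xi_s^\top\Sigma_\nu^{-1}\xi_s-\frac12\log\frac{\det\Sigma_\nu\,(\det\Sigma)^\nu}{(\det\Sigma')^{1+\nu}}.$$

The terms of first order in $\Sigma'-\Sigma$ cancel, so this is at most $c\nu^2(\|\xi_s\|^2+\|\Sigma-\Sigma'\|_F^2)$. Hence $\exp(-\nu Z_t-c\nu^2I_t)$ is a supermartingale under $\mathbb P_\theta$.

By Markov's inequality, $-Z_\sigma\le0.3+c\nu I_\sigma$ except with probability $T^{-3}$. When also $I_\sigma\le\lambda^{-3}$, the likelihood ratio $e^{Z_\sigma}$ is at least $2/3$. Integrating it over $E$ proves the claim. ∎
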